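# Computing Attraction and Avoidance Significance to High Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attraction and avoidance between two moving objects can be measured by a permutation test on their $n$ recorded locations. Li et al. showed that the exact significance value is #P-hard to compute, and estimated it within $\epsilon$ from about $\epsilon^{-2}$ random permutations.

We give a deterministic algorithm with additive error $\epsilon$ and running time $n^{O(1)}\epsilon^{-0.45}$, for any distance function. It yields $O(\log n)$ bits of the value in polynomial time. Unless FPT = #W[1], this order is optimal already in the plane. On a line we obtain $O(\log^2 n)$ bits. Threshold queries over $m$ trajectories can also be answered exactly in expected time $m\cdot n^{O(1)}$, provided the significance values do not concentrate near the threshold. The results are theoretical, and the polynomials in $n$ have large degree.

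## 1. INTRODUCTION

Tracking data show how often two animals or two people are close to each other. This count says little by itself, because objects that share a territory also meet by chance. Li, Ding, Wu, Lei, Kays and Crofoot [14] therefore compare it with the counts obtained by shuffling one trajectory. The rank of the observed count is the *significance value* of the relationship.

Their Theorem 1 states that this value is #P-hard to compute when locations may have high dimension. Their Theorem 2 estimates it from $O(\epsilon^{-2}\ln(1/\delta))$ permutations, with failure probability $\delta$. Their Theorem 4 answers a threshold query approximately from $O(\frac m\epsilon\ln\frac m{\epsilon^2})$ permutations in expectation, when significance values are uniformly distributed. Liu and Meng [16] have since shown that the exact counting problem stays hard on the graphs that arise from locations on a line.

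These results leave a wide range between a rough estimate and the exact value. How many digits can be computed efficiently, and what does each further digit cost?

EXAMPLE 1. *Suppose a significance value lies at distance $g$ from the threshold $0.95$. Sampling needs on the order of $g^{-2}$ permutations to tell on which side it lies, so each further decimal digit multiplies the work by $100$. For a uniformly distributed value, $g^{-2}$ has infinite mean, and so does $g^{-1}$. A cost of $g^{-0.45}$ grows by a factor below $3$ per digit and has finite mean.*

We obtain such a cost by writing the generating function of the meeting frequency as a permanent. We expand this permanent around a low-rank matrix. An inequality in terms of singular values shows that each order of the expansion gains a factor of almost $\sqrt n$ in accuracy. A counting algorithm for matchings then evaluates each further order at an extra cost of roughly $n^{2/9}$.

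Our results are the following. All errors are additive.

- In the Euclidean plane, computing the significance value within $n^{-q}$ is #W[1]-hard with parameter $q$ (Theorem 1).
- For any distance function and any fixed $\gamma>4/9$, it can be computed within $\epsilon$ in deterministic time $n^{O(1)}\epsilon^{-\gamma}$ (Theorem 2). This is our main result.
- On a line, time $n^{O(1)}\epsilon^{-O(1/\log n)}$ suffices (Theorem 3).
- Threshold queries can be answered without any error in expected time $m\cdot n^{O(1)}$, under a weaker assumption than the uniformity used in [14] (Theorem 4).

Section 2 sets up the problem. Section 3 treats a single significance value, and Section 4 treats threshold queries. Related work is described in Section 5, limitations in Section 6, and Section 7 concludes.

## 2. SIGNIFICANCE VALUES AND PERMANENTS

### 2.1 Preliminaries

We use the model of [14]. Let $R=r_1\cdots r_n$ and $S=s_1\cdots s_n$ be trajectories, with $n\ge2$, and let $d$ be a distance threshold. The *meeting matrix* $M$ has $M_{il}=1$ if $\text{distance}(r_i,s_l)\le d$, and $M_{il}=0$ otherwise. The meeting frequency is $\text{freq}(R,S)=\sum_iM_{ii}$.

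DEFINITION 2.1. (Significance Value) *Let $H=\sum_iM_{i\sigma(i)}$, where $\sigma$ is a uniformly random permutation of $[n]$. Then*
$$\text{sig}(R,S)=\Pr[H<\text{freq}(R,S)]+\tfrac12\Pr[H=\text{freq}(R,S)].$$

This is the significance of attraction. That of avoidance is $1-\text{sig}(R,S)$, so our results cover both.

Running times count bit operations. Numerical inputs are rational, or have rational real and imaginary parts, with $n^{O(1)}$ bits. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(a)_k=a(a-1)\cdots(a-k+1)$. Square brackets around a condition denote its indicator.

### 2.2 The Background Model as a Permanent

Let $J$ be the all-ones matrix. By the definition of the permanent,
$$\mathrm E[z^H]=\operatorname{per}(J+(z-1)M)/n!. \tag{1}$$
Ryser's formula [20] thus gives the exact distribution of $H$ in time $2^nn^{O(1)}$.

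For $U,V\subseteq[n]$, let $B_{U,V}$ be the submatrix of $B$ with rows $U$ and columns $V$, and let $x^U=\prod_{i\in U}x_i$. With all sums taken over $|U|=|V|=j$, put
$$\begin{aligned}
\text{match}_j(B)&=\sum\operatorname{per}B_{U,V},\\
Z_j(x,y,B)&=\sum x^{U^c}y^{V^c}\operatorname{per}B_{U,V},\\
T_j(Y,B)&=\sum\operatorname{per}Y_{U^c,V^c}\operatorname{per}B_{U,V}.
\end{aligned}$$
The first is the total weight of the matchings with $j$ edges. The last satisfies
$$\operatorname{per}(Y+tB)=\sum_{j=0}^nt^j\,T_j(Y,B). \tag{2}$$

LEMMA 1. *Let $Y=\sum_{a=1}^px^{(a)}(y^{(a)})^T$, and let $z_1,\dots,z_p$ be independent standard complex Gaussians, with $\mathrm E|z_a|^2=1$. Put $x=\sum_az_ax^{(a)}$ and $y=\sum_a\bar z_ay^{(a)}$. Then $T_j(Y,B)=\mathrm E\,Z_j(x,y,B)$.*

PROOF. We have $\mathrm E[x_iy_l]=Y_{il}$ and $\mathrm E[x_ix_l]=\mathrm E[y_iy_l]=0$. Wick's formula gives $\mathrm E[x^Uy^V]=\operatorname{per}Y_{U,V}$ whenever $|U|=|V|$. □

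### 2.3 Problem Definition

PROBLEM 1. (Significance to a Given Precision) *Given $R$ and $S$, or just $M$, and $\epsilon\in\{1/2,1/4,\dots\}$, compute $\text{sig}(R,S)$ within $\epsilon$.*

PROBLEM 2. (Exact Threshold Query) *Given a database $\mathcal D$ of $m$ trajectories, a trajectory $Q$ and a threshold $\Lambda$, output $\{S\in\mathcal D\mid\text{sig}(Q,S)\ge\Lambda\}$.*

## 3. COMPUTING SIGNIFICANCE VALUE

We first show which precision is out of reach, and then develop the algorithms.

### 3.1 Hardness of High Precision

Counting the $\kappa$-cliques of a graph is #W[1]-complete [8]. The assumption FPT ≠ #W[1] says that this cannot be done in time $f(\kappa)$ times a fixed polynomial, for any computable $f$.

An *interval matrix over $[N]$* has rows labelled by elements of $[N]$ and columns labelled by possibly empty intervals of $[N]$. Labels may repeat. An entry is $1$ if the element lies in the interval, and $0$ otherwise.

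LEMMA 2. *Let $M_0$ be an interval matrix over $[N]$. Let $n\ge\max(25,N,k)$ be at least its total number of rows and columns. Then $\text{match}_k(M_0)$ can be computed in polynomial time from at most $n+1$ significance values, each known within $n^{-(2k+3)}$. The trajectories used are planar and have length $n$. Their coordinates and $d$ are integers of magnitude $n^{O(1)}$.*

PROOF. Place a row with label $w$ at $P_w=64N(w,w^2)$, and put $d=(256N^3)^2$. Each interval has the form $\{w:(w-u)(w-v)<0\}$ with $u,v\in\{\frac12,\frac32,\dots,N+\frac12\}$. Consider the line of slope $u+v$ through $O=64N(u,u^2)$.

The height of $P_w$ above this line is $64N(w-u)(w-v)$, which has absolute value at least $16N$. So $P_w$ is at distance at least $4$ from the line, and lies below it exactly when $w$ is in the interval. Also $\|P_w-O\|^2\le d$. If $\nu$ is the downward unit normal, then
$$\|P_w-(O+d\nu)\|^2=d^2-2d\,\nu\cdot(P_w-O)+\|P_w-O\|^2.$$
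This is less than $(d-2)^2$ for $w$ in the interval, and more than $(d+2)^2$ otherwise. Place the column at an integer point within distance $2$ of $O+d\nu$.

Pad both sides to length $n$ with dummy rows at $(10d,0)$ and dummy columns at $(-10d,0)$. These meet nothing. Let $h_0$ be the maximum size of a matching in $M_0$. For each $h\le h_0$, pair the ends of $h$ matching edges, and pair every other real location with a dummy. This orders the locations so that the meeting frequency is $h$. The distribution of $H$ does not depend on the order.

Let $v_h$ be the resulting significance value and $p_h=\Pr[H=h]$. Then $p_0=2v_0$ and $p_h+p_{h-1}=2(v_h-v_{h-1})$. An error of $\epsilon$ in each $v_h$ therefore gives an error of at most $6n\epsilon$ in each $p_h$. By linearity of expectation,
$$\text{match}_k(M_0)=(n)_k\sum_{h\le h_0}\binom hk p_h.$$
The error in this integer is at most $12n^{2k+2}\epsilon<1/2$, so rounding recovers it. □

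THEOREM 1. *In the Euclidean plane, computing $\text{sig}(R,S)$ within $n^{-q}$ is #W[1]-hard under parameterized Turing reductions, with parameter $q$. If $q(n)$ is computable, nondecreasing and unbounded, then no deterministic polynomial-time algorithm achieves error $n^{-q(n)}$ unless FPT = #W[1].*

PROOF. Given a graph and $\kappa\ge3$, take $\kappa$ copies $V_1,\dots,V_\kappa$ of its vertex set, and join copies of adjacent vertices that lie in different classes. This multiplies the number of $\kappa$-cliques by $\kappa!$. Identify the new vertex set with $[N]$, and put $k=2\binom\kappa2$.

Form an interval matrix with one row for each vertex. For each edge $u<v$ and each $\alpha\in\{0,1\}^2$, include the column $[u+\alpha_1,v-\alpha_2]$. Repeat each row of $V_c$ exactly $a_c$ times. Repeat each column $b_{\pi,\alpha}$ times, where $\pi$ is the pair of classes that its edge joins.

The number of $k$-matchings is a polynomial in these multiplicities. Indeed, it is a sum over multisets $F$ of $k$ nonzero positions of the unrepeated matrix. The term of $F$ is $1/\prod_eF_e!$ times a factor $(a)_i$ for each row or column of multiplicity $a$ that $F$ uses $i$ times. We interpolate this polynomial from multiplicities in $\{0,\dots,k\}$, using Lemma 2. The number of interpolation points depends only on $\kappa$.

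Choose one $\alpha(\pi)\in\{0,1\}^2$ for each pair $\pi$, and consider the coefficient of $\prod_ca_c\prod_\pi b_{\pi,\alpha(\pi)}$. For $i\ge1$, the polynomial $(a)_i$ has constant term $0$ and linear coefficient $(-1)^{i-1}(i-1)!$. A contributing $F$ therefore uses exactly one row $w_c$ from each class. It also uses exactly one column for each $\pi$, which comes from some edge $u_\pi<v_\pi$. Its weight depends only on its *pattern*, the induced multiset of pairs $(c,\pi)$.

Add these coefficients with signs $\prod_\pi(-1)^{\alpha_1(\pi)+\alpha_2(\pi)}$. Fix the rows, the edges and the pattern. Let $I_\pi\neq\emptyset$ be the set of rows that the pattern joins to $\pi$. The signed sum factors over $\pi$ into the terms
$$\sum_{\alpha\in\{0,1\}^2}(-1)^{\alpha_1+\alpha_2}[\min I_\pi\ge u_\pi+\alpha_1][\max I_\pi\le v_\pi-\alpha_2]=[\min I_\pi=u_\pi][\max I_\pi=v_\pi].$$
In a surviving term, every $\pi$ is thus joined to both of its own classes, and its edge joins the two chosen rows. This accounts for all $k$ elements of the pattern. Conversely, each clique gives one such term. The signed sum is therefore $\pm((\kappa-2)!)^\kappa$ times the number of cliques.

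This proves the first claim, with $q=2k+3$. For the second, apply Lemma 2 with $n$ large enough that $q(n)\ge2k+3$. The extra padding is a computable function of $\kappa$. □

### 3.2 Approximation by Truncation

#### 3.2.1 A Bound from Singular Values

The classical bound $|\operatorname{per}A|\le\|A\|^n$ is too large by a factor of about $e^n$ when $A=J$. We recover this factor whenever $\|A\|_F/\|A\|$ is small. The proof rests on a fact about one variable.

LEMMA 3. *For each $x\in\mathbb C$ there is a complex measure $\mu_x$ on a circle such that $\int f\,d\mu_x=xf(0)+f'(0)$ for every polynomial $f$, and*
$$\int e^{\operatorname{Re}(w(u-\bar x))}\,d|\mu_x|(u)\le\exp\Big(\frac{|x|^2-1}2+1600|w|^2\Big)\qquad\text{for all }w\in\mathbb C.$$

PROOF. Put $a=|x|$. In both cases below, the first property is checked directly on monomials.

If $a\ge1/2$, take $u=2e^{i\theta}/x$ and $d\mu_x=x(1+\cos\theta)\,d\theta/2\pi$. Under the probability measure $|\mu_x|/a$, the variable $u$ has mean $1/x$ and modulus at most $4$. Also $|1/x-\bar x|\le3|1-a|$. By Hoeffding's lemma, the integral is at most
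$$a\exp\big(3|1-a||w|+8|w|^2\big)\le\exp\Big(a-1+\frac{(1-a)^2}2+\frac{25}2|w|^2\Big).$$
Here $a-1+(1-a)^2/2=(a^2-1)/2$, as required.

If $a<1/2$, take $u=20e^{i\theta}$ and $d\mu_x=(x+e^{-i\theta}/20)\,d\theta/2\pi$. The integral is at most $0.55e^{21|w|}\le0.55e^{1/12+1323|w|^2}$, and $0.55e^{1/12}<e^{-1/2}$. □

LEMMA 4. *Let $C=6400$. For every complex $n\times n$ matrix $A$ and every positive $\beta\ge\|A\|$,*
$$\frac{|\operatorname{per}A|}{n!}\le e\,\Big(\frac\beta n\Big)^n(n+1)^{C\|A\|_F^2/\beta^2}.$$

PROOF. Let $A'=\frac n{(n+1)\beta}A$ have singular value decomposition $\sum_a\lambda_af_ah_a^*$. Every $\lambda_a$ is at most $n/(n+1)$. Write $A'=Y+B$, where $Y$ contains the terms with $\lambda_a>1/80$. We call these terms large and the others small. With sums over the large terms, set
$$x=\sum\sqrt{\lambda_a}\,z_af_a,\qquad y=\sum\sqrt{\lambda_a}\,\bar z_a\bar h_a.$$
By (2) and Lemma 1, $\operatorname{per}A'=\mathrm E\,Z$, where $Z=\sum_jZ_j(x,y,B)$. Orthogonality gives $x^*B=0$ and $B\bar y=0$.

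Fix $z$, and let $\mu=\mu_{x_1}\times\dots\times\mu_{x_n}$. The first property in Lemma 3 gives
$$Z=\int\prod_l\big(y_l+(B^Tu)_l\big)\,d\mu(u).$$
We have $|v|\le e^{(|v|^2-1)/2}$ for all $v\in\mathbb C$, and $y$ is orthogonal to $B^Tu$. Hence
$$|Z|\le e^{(\|y\|^2-n)/2}\int e^{\|B^Tu\|^2/2}\,d|\mu|(u).$$

Let $g\in\mathbb C^n$ have independent $N(0,1)$ real and imaginary parts. Since $x^*B=0$,
$$e^{\|B^Tu\|^2/2}=\mathrm E_g\,e^{\operatorname{Re}((Bg)^Tu)}=\mathrm E_g\,e^{\operatorname{Re}((Bg)^T(u-\bar x))}.$$
Apply Lemma 3 in each coordinate to obtain
$$|Z|\le e^{(\|x\|^2+\|y\|^2)/2-n}\,\mathrm E_g\,e^{1600\|Bg\|^2}=e^{(\|x\|^2+\|y\|^2)/2-n}\prod_{\text{small}}(1-3200\lambda_a^2)^{-1}.$$

Now $\|x\|^2=\|y\|^2=\sum_{\text{large}}\lambda_a|z_a|^2$. Averaging over $z$ yields
$$|\operatorname{per}A'|\le e^{-n}\prod_{\text{large}}(1-\lambda_a)^{-1}\prod_{\text{small}}(1-3200\lambda_a^2)^{-1}.$$
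A large factor is at most $n+1$, and there $C\lambda_a^2>1$. A small factor is at most $e^{C\lambda_a^2}$. So each factor is at most $(n+1)^{C\lambda_a^2}$. To finish, undo the scaling and use $(1+1/n)^n\le e$ and $(n/e)^n\le n!$. □

#### 3.2.2 The Truncated Expansion

Let $A$ have entries of modulus at most $1$ and singular values $\lambda_1\ge\lambda_2\ge\cdots$. For a target error $e^{-L}$ with $0<L<\frac14n\ln n$, put
$$\ell=\lceil L+1+4C\ln(n+1)\rceil,\qquad p=\lceil\ell/\ln^2n\rceil,\qquad\rho=\frac{\sqrt n}{2\ln n},$$
$$G=e(n+1)^{C(p+1)},\qquad k=\Big\lceil\frac{L+\ln G}{\ln\rho}\Big\rceil.$$
Overestimating any of these ceilings by one is harmless. As $n\to\infty$, uniformly in $L$,
$$p=O\Big(1+\frac L{\ln^2n}\Big),\qquad k\le(2+o(1))\frac L{\ln n}+O(1). \tag{3}$$
We take $n$ large enough that $\rho\ge2$ and $p,k<n$.

LEMMA 5. *If $\ell\le n/2$ and $\lambda_1\le n-\ell$, then $|\operatorname{per}A|\le e^{-L}n!$. Otherwise, let $Y$ be the sum of the first $p$ terms of a singular value decomposition of $A$. Then*
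$$\Big|\operatorname{per}A-\sum_{j\le k}T_j(Y,A-Y)\Big|\le e^{-L}n!.$$

PROOF. Note that $\|A\|_F\le n$. In the first case, Lemma 4 with $\beta=n-\ell$ gives $|\operatorname{per}A|/n!\le e^{1-\ell}(n+1)^{4C}\le e^{-L}$.

Otherwise $\ell>n/2$ or $\lambda_1>n-\ell$, and in either case
$$\sum_{a\ge2}\lambda_a^2\le n^2-\lambda_1^2\le2n\ell.$$
So $B=A-Y$ satisfies $\|B\|_F^2\le2n\ell$ and $\|B\|^2\le2n\ell/p$.

For $|t|=\rho$, the singular values of $Y+tB$ are $\lambda_1,\dots,\lambda_p,\rho\lambda_{p+1},\dots,\rho\lambda_n$. Since $2n\ell\rho^2\le n^2p$, we get
$$\|Y+tB\|\le n,\qquad\|Y+tB\|_F^2\le(p+1)n^2.$$
Lemma 4 with $\beta=n$ bounds $|\operatorname{per}(Y+tB)|$ by $G\,n!$ on this circle. By (2) and Cauchy's estimate, $|T_j(Y,B)|\le G\rho^{-j}n!$. The terms with $j>k$ therefore contribute at most $G\rho^{-k}n!\le e^{-L}n!$. □

### 3.3 An Efficient Algorithm

It remains to evaluate the retained terms. We reduce them to weighted matchings and then count those.

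#### 3.3.1 Removing the Low-Rank Part

LEMMA 6. *Let $Y$ be given as a sum of $p\ge1$ rank-one matrices. Then $T_j(Y,B)$ can be computed in time $n^{O(p)}$ from $n^{O(p)}$ values $\text{match}_j(W)$, where each $W$ is obtained by scaling the rows and columns of $B$.*

PROOF. In Lemma 1, treat $z_a$ and $\bar z_a$ as $2p$ independent variables. Then $Z_j(x,y,B)$ has degree at most $n$ in each, so it can be interpolated from the grid $\{0,\dots,n\}^{2p}$. Its expectation follows from $\mathrm E[z_a^b\bar z_a^c]=b!\,[b=c]$.

At a grid point, add a number $\xi$ to every coordinate of $x$ and $y$. The value of $Z_j$ becomes a polynomial of degree at most $2n$ in $\xi$. At least $2n+1$ choices $\xi\in[4n+1]$ make all coordinates nonzero. For these shifted vectors,
$$Z_j(x,y,B)=x^{[n]}y^{[n]}\,\text{match}_j(W),\qquad W_{il}=B_{il}/(x_iy_l).$$
Interpolation gives the value at $\xi=0$. □

#### 3.3.2 Counting Weighted Matchings

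The order $j$ can be a power of $n$, so we cannot afford a factor $j^{O(j)}$. We avoid it by branching on a few vertices and counting only sparse patterns on the rest.

We use the theorem of Fomin and Høie [10]: for each $\eta>0$, every sufficiently large graph with $\nu$ vertices and maximum degree at most $3$ has pathwidth at most $(1/6+\eta)\nu$.

LEMMA 7. *Fix $\eta>0$. For every $n\times n$ matrix $W$ and $1\le j\le n$, the value $\text{match}_j(W)$ can be computed in time $2^{O(j)}n^{(2/9+\eta)j+O(1)}$.*

PROOF. Regard the rows and columns as $2n$ vertices in a fixed order. For a multiset $F$ of row–column edges, let $w(F)=\prod_{uv}W_{uv}^{F_{uv}}/F_{uv}!$. Then
$$\text{match}_j(W)=\sum_{|F|=j}w(F)\prod_v[\deg_Fv\le1]. \tag{4}$$
We will choose $D\in\{3,4,5\}$ at the end.

*Step 1: branching.* Let $P(\xi,\zeta)$ be the power series $\ln(1+\xi+\zeta)$ with all terms of $\zeta$-degree at least $D$ deleted. Define $\Gamma$ and $\Delta$ by
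$$e^{P(\xi,\zeta)}=\sum_{a,b\ge0}\Gamma(a,b)\frac{\xi^a\zeta^b}{a!\,b!},\qquad\Delta(a,b)=[a+b\le1]-\Gamma(a,b).$$
Since $e^P\equiv1+\xi+\zeta\pmod{\zeta^D}$, we have $\Delta(a,b)=0$ for $b<D$.

For a vertex set $X$, let $a_v$ count the edges of $F$ from $v$ to members of $X$ that precede $v$. Let $b_v=\deg_Fv-a_v$. Then
$$\prod_v[\deg_Fv\le1]=\sum_X\ \prod_{v\in X}\Delta(a_v,b_v)\prod_{v\notin X}\Gamma(a_v,b_v). \tag{5}$$
To see this, sum first over whether the last vertex $v$ belongs to $X$. This affects no other factor, and it produces $[\deg_Fv\le1]$ whatever the rest of $X$ is. Continue backwards through the vertices.

In a nonzero term of (5), every $v\in X$ has $b_v\ge D$. No edge is counted in $b_v$ for two members of $X$. Hence $|X|\le j/D$, and at most $j-D|X|$ edges of $F$ avoid $X$. We substitute (5) into (4) and enumerate these sets $X$.

*Step 2: the sum for a fixed $X$.* Mark each edge by $t$. Mark its end at $v$ by $\xi_v$ if the edge is counted in $a_v$, and by $\zeta_v$ otherwise. The marked sum of $w(F)$ over all $F$ is
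$$\exp\Big(g_0+\sum_{v\notin X}(g_v\xi_v+h_v\zeta_v)+t\sum_{\substack{u\notin X\text{ row}\\v\notin X\text{ column}}}W_{uv}\zeta_u\zeta_v\Big). \tag{6}$$
The three parts come from edges with two, one and no ends in $X$. The polynomials $g_0,g_v,h_v$ are multiples of $t$ and otherwise involve only the variables of $X$.

We must apply the linear substitution $\xi_v^a\zeta_v^b\mapsto\Gamma(a,b)$ for $v\notin X$, apply the same with $\Delta$ for $v\in X$, and take the coefficient of $t^j$. We work modulo $t^{j+1}$. Only monomials of degree at most $2j$ in the at most $j$ variables of $X$ occur. Arithmetic on polynomials in $t$ and these variables thus takes $2^{O(j)}$ operations, as does the final substitution for $v\in X$.

For $v\notin X$, write
$$P(g_v,h_v+\zeta)=c_{v,0}+\sum_{i\ge1}c_{v,i}\zeta^i/i,$$
so that $c_{v,i}=0$ for $i\ge D$. The substitution sends $\zeta_v^b\,e^{g_v\xi_v+h_v\zeta_v}$ to
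$$\partial_\zeta^b\,e^{P(g_v,h_v+\zeta)}\Big|_{\zeta=0}=e^{c_{v,0}}\sum_{\pi\in S_b}\ \prod_{\text{cycles }K\text{ of }\pi}c_{v,|K|},$$
by the cycle index formula. Expand the last part of (6) into sequences of $N$ edges. After the substitutions outside $X$, expression (6) becomes
$$\exp\Big(g_0+\sum_{v\notin X}c_{v,0}\Big)\sum_{N\ge0}\frac{t^N}{N!}\sum_{\pi,\pi'\in S_N}\hom(\pi,\pi').$$

Here $(\pi,\pi')$ defines a bipartite multigraph, its *pattern*. The vertices are the cycles of $\pi$ and of $\pi'$, and edge $i\in[N]$ joins the two cycles containing $i$. The quantity $\hom(\pi,\pi')$ is a sum over all maps, not necessarily injective, that send the cycles of $\pi$ to rows outside $X$ and those of $\pi'$ to columns outside $X$. A cycle $K$ sent to $v$ contributes the factor $c_{v,|K|}$, and each edge contributes the corresponding entry of $W$.

By Step 1, only $N\le j-D|X|$ matters. Only patterns of maximum degree below $D$ contribute. Since $\hom$ is multiplicative over components, the exponential formula reduces our task to summing over connected patterns.

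*Step 3: connected patterns.* Let a connected pattern have $N$ edges and $N-\chi$ vertices. The degree bound gives
$$\chi\le\theta N,\qquad\text{where }\theta=\frac{D-3}{D-1}.$$

Consider relabellings of the edges that fix edge $1$. By connectivity they act freely on the pairs $(\pi,\pi')$, so every class has $(N-1)!$ members. Numbering the edges in the order of a fixed traversal from edge $1$, using $\pi$ and $\pi'$, gives a canonical representative of the class.

The permutations order the edges cyclically at each vertex. Cutting the $\chi+1$ edges outside a spanning tree therefore leaves a plane tree with at most $2N$ edges. There are $2^{O(N)}$ such trees, including the choice of sides, cut ends and edge $1$. There are at most $(\chi+1)!$ ways to rejoin the ends. So we can list all classes, removing duplicates by their representatives, in time $2^{O(N)}N^{\theta N}$.

Each pattern has treewidth at most $(1/3+\eta)\theta N+O(1)$. This is clear if $\chi\le0$. Otherwise, split each vertex of degree $4$ into two adjacent vertices of degree $3$, which cannot lower the treewidth. Then repeatedly delete leaves and suppress vertices of degree $2$, which preserves any treewidth above $2$. All these steps preserve $\chi$. They end in a cubic multigraph with $2\chi$ vertices, and [10] applies to its underlying graph.

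An optimal tree decomposition can be found in time $2^{O(N)}$ by dynamic programming over vertex subsets. The usual dynamic program on it evaluates $\hom(\pi,\pi')$ with $n^{\text{treewidth}+O(1)}$ polynomial operations.

*Step 4: total cost.* Write $j=n^\alpha$. There are $\binom{2n}s\le e^{2j}(n/j)^s$ sets $X$ of size $s$. Apart from a factor $2^{O(j)}n^{O(1)}$, their total cost is $n$ raised to the power
$$(1-\alpha)s+\theta\big(\alpha+\tfrac13+\eta\big)(j-Ds)\le j\Big(\max\Big\{\frac{1-\alpha}D,\ \theta\big(\alpha+\tfrac13\big)\Big\}+\eta\Big).$$
The following choices make the maximum at most $2/9$.

| Range of $\alpha$ | $D$ | $\theta$ | Bound on $(1-\alpha)/D$ | Bound on $\theta(\alpha+1/3)$ |
|---|---|---|---|---|
| $[0,1/9]$ | 5 | 1/2 | 1/5 | 2/9 |
| $[1/9,1/3]$ | 4 | 1/3 | 2/9 | 2/9 |
| $[1/3,1]$ | 3 | 0 | 2/9 | 0 |

Every number that occurs is a polynomial of degree at most $j$ in the entries of $W$. Its coefficients have $n^{O(1)}$ bits over a common denominator. So bit lengths stay polynomial. □

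#### 3.3.3 The Complete Algorithm

Algorithm 1 combines these steps. The constant $n_0$ depends on the desired exponent.

SpectralCount$(M,\epsilon)$

1. Put $\epsilon_0=\epsilon/(4(n+1))$ and $L=\ln(1/\epsilon_0)$.
2. If $n<n_0$ or $L\ge\frac14n\ln n$, return the exact value from Ryser's formula.
3. For each $(n+1)$-th root of unity $z$, put $A=J+(z-1)M$. Estimate $\mathrm E[z^H]$ by $0$ in the first case of Lemma 5, and by $\sum_{j\le k}T_j(Y,A-Y)/n!$ otherwise.
4. Recover the distribution of $H$ by an inverse discrete Fourier transform, and return the real part of the resulting significance value.

Algorithm 1: Computing the significance value within $\epsilon$.

THEOREM 2. *For every $\gamma>4/9$ there is a constant $c$ such that, for every meeting matrix, $\text{sig}(R,S)$ can be computed within $\epsilon$ deterministically in time $O(n^c\epsilon^{-\gamma})$.*

PROOF. Line 2 costs $2^nn^{O(1)}$. If $L\ge\frac14n\ln n$, then $2^n\le e^{3L/\ln n}$, which is within the bound for $n\ge n_0$.

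In line 3, round $z$ to a nearby rational point of the closed unit disc. The test on $\lambda_1$ is then an exact semidefiniteness test on a rational matrix. Singular values and vectors can be approximated to any polynomial number of bits in polynomial time. For example, one can do linear algebra over the number field of each eigenvalue of $A^*A$, and then normalize.

The truncated sum is a polynomial in the vectors defining $Y$, with gradient at most $2^{n^{O(1)}}$ near them. So $n^{O(1)}$ bits make the errors from rounding $z$ and $Y$ at most $\epsilon_0$ each. By (1) and Lemma 5, each $\mathrm E[z^H]$ is known within $3\epsilon_0$. The inverse transform averages these values with coefficients of modulus one. Including its own rounding, it gives each $\Pr[H=h]$ within $4\epsilon_0$. The output is thus within $\epsilon$.

Choose $\eta>0$ with $4/9+2\eta<\gamma$. By Lemmas 6 and 7 and (3), line 3 takes time
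$$n^{O(p)}\,2^{O(k)}\,n^{(2/9+\eta)k+O(1)}\le n^{O(1)}\exp\big((4/9+2\eta+o(1))L\big).$$
For $n\ge n_0$ this is at most $n^{O(1)}e^{\gamma L}=n^{O(1)}\epsilon^{-\gamma}$. □

Additive error $\epsilon/2$ gives relative error $\epsilon$ for whichever significance value is at least $1/2$. Theorem 2 therefore provides the guarantee of [14, Theorem 2] with failure probability zero.

### 3.4 Movement Along a Line

In one dimension, Lemma 7 can be replaced by a much faster routine.

LEMMA 8. *Let $M$ be the meeting matrix of given locations on a line, and let $W$ be $M$ with given weights on its rows and columns. Then $\text{match}_j(W)$ can be computed in time $2^{O(j)}n^{O(1)}$.*

PROOF. Scale the locations and $d$ to even integers, and then increase $d$ by one. This does not change $M$. Write
$$r_i-d=2da_i+\phi_i,\qquad s_l=2db_l+\psi_l,\qquad0\le\phi_i,\psi_l<2d,$$
with $a_i,b_l$ integers. Each $\phi_i$ is odd and each $\psi_l$ is even. Then $M_{il}=1$ exactly when $b_l=a_i$ and $\psi_l>\phi_i$, or when $b_l=a_i+1$ and $\psi_l<\phi_i$.

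Give row $i$ the label $-2a_i$ and column $l$ the label $1-2b_l$. Sort all vertices by their remainders $\phi_i,\psi_l$. Two vertices are now adjacent exactly when the label of the later one is larger by one.

For any set of at most $2j$ labels, we count the matchings with at most $j$ edges on these labels by a sweep. The state records the number of completed edges and the number of waiting vertices of each label. Each vertex is skipped, starts waiting, or is matched to a waiting vertex with the preceding label. The last choice has multiplicity equal to the number of such vertices. We multiply by the weight of a vertex whenever it is not skipped, and accept if nothing is waiting at the end. At most $j$ vertices need to wait, so there are at most $(j+1)\binom{3j}j$ states.

Let $I$ be an interval of at most $2j$ labels, all of which occur. Inclusion–exclusion over its subsets gives, for each size up to $j$, the weight of the matchings whose set of used labels is exactly $I$. There are $O(nj)$ such intervals.

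The labels used by any $j$-matching split uniquely into maximal intervals, and no edge joins two of them. A left-to-right dynamic program over disjoint, nonadjacent intervals combines the counts. □

THEOREM 3. *For locations on a line, $\text{sig}(R,S)$ can be computed within $\epsilon$ deterministically in time $n^{O(1)}\epsilon^{-O(1/\log n)}$. In particular, error $2^{-O(\log^2n)}$ takes polynomial time.*

PROOF. Use Algorithm 1, whose second line already meets this bound. In line 3, write
$$Y+t(A-Y)=Y_t+t(z-1)M,\qquad Y_t=(1-t)Y+tJ.$$
By (2),
$$\sum_{j\le k}t^jT_j(Y,A-Y)\equiv\sum_{j\le k}t^j(z-1)^jT_j(Y_t,M)\pmod{t^{k+1}}.$$
The matrix $Y_t$ is a sum of $p+1$ rank-one matrices, and $T_j(Y_t,M)$ has degree at most $n$ in $t$. Evaluate it at $n+1$ points by Lemmas 6 and 8, and interpolate. By (3), the time is $n^{O(p)}2^{O(k)}=n^{O(1)}e^{O(L/\ln n)}$. □

## 4. THRESHOLD QUERY PROCESSING

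The algorithm AdaptSample of [14] stops working on a trajectory once its estimate is far enough from $\Lambda$. We keep this idea. Since the exponent in Theorem 2 is below one, we can afford to continue until every trajectory is decided.

ExactQuery$(\mathcal D,Q,\Lambda)$: for each $S\in\mathcal D$,

1. For $i=1,\dots,n$, compute $v_i$ within $2^{-i}$ of $\text{sig}(Q,S)$, using Theorem 2 with $\gamma=0.45$.
2. Stop as soon as $|v_i-\Lambda|>2^{-i}$, and report $S$ if $v_i>\Lambda$.
3. If no round stops, decide by Ryser's formula.

Algorithm 2: Exact threshold query processing.

THEOREM 4. *ExactQuery always returns the exact answer. Suppose meeting matrices can be computed in polynomial time, and the input is random with*
$$\Pr\big[|\text{sig}(Q,S)-\Lambda|\le g\big]\le\varphi g$$
*for every $S\in\mathcal D$ and every $g\ge2^{-n}$, where $\varphi\ge1$. Then the expected running time is $\varphi\,m\,n^{O(1)}$.*

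PROOF. If round $i$ stops, then $v_i$ and $\text{sig}(Q,S)$ lie strictly on the same side of $\Lambda$. Line 3 is exact. This proves correctness.

If round $i$ does not stop, then $|\text{sig}(Q,S)-\Lambda|\le2^{1-i}$, which has probability at most $\varphi2^{1-i}$. The expected time for one trajectory is therefore at most
$$n^{O(1)}\Big(1+\sum_{i=1}^{n-1}\varphi\,2^{1-i}\,2^{0.45(i+1)}+\varphi\,2^{1-n}\,2^n\Big)=\varphi\,n^{O(1)}.$$
Summing over $\mathcal D$ gives the claim. □

The uniformity assumption of [14, Theorem 4] gives $\varphi=2$. The hypothesis also holds for every fixed database and query trajectory, with $\varphi=6$, when $\Lambda$ is a uniformly random multiple of $2^{-n}$ in $[1/2,1]$.

## 5. RELATED WORK

On the hardness side, Liu and Meng [16] prove that counting perfect matchings is #P-complete on bipartite permutation graphs, the meeting graphs of locations on a line. That result concerns exact values. Theorems 1 and 3 separate the line from the plane at limited precision, assuming FPT ≠ #W[1]. Curticapean and Marx [7] prove that counting $k$-matchings in bipartite graphs is #W[1]-hard. Our reduction follows the interpolation approach of that line of work [6, 7]. The layered description in Lemma 8 is known; see Lozin and Rudolf [17].

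On the algorithmic side, Jerrum, Sinclair and Vigoda [12] give randomized relative approximations of nonnegative permanents. Gurvits's estimator, derandomized for nonnegative matrices by Aaronson and Hance [1], has error $\epsilon\|A\|^n$. This can be exponentially larger than the error $\epsilon\,n!$ needed here. Identity (1) is standard in the study of permutation statistics; see Roos [18].

Truncated expansions for permanents were developed by Barvinok [3] and by Ji, Jin and Lu [13], among others. The closest work to ours is that of Yi [21], who uses faster-than-geometric decay to obtain deterministic fully polynomial schemes for dense nonnegative matrices. Yi also absorbs quadratic terms into a Gaussian and leaves a remainder of order three, which is the idea behind the case $D=3$ of Lemma 7. Our matrices are complex, and the exponent of $1/\epsilon$ is our main concern.

The Gaussian treatment of large singular values in Lemma 4 follows the bound of Han and Niles-Weed [11] for positive semidefinite doubly stochastic matrices; see also Liang and Han [15]. For small singular values we need a quadratic dependence. We obtain it from Lemma 3 and the linearization used to prove the Hanson–Wright inequality [19]. Lemma 6 adapts Barvinok's algorithm for permanents of low rank [2].

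Matchings of size $j$ can be counted in time about $\binom n{j/2}$ by the method of Björklund et al. [5]. The homomorphism expansion of Curticapean, Dell and Marx [6] takes time $j^{O(j)}n^{0.174j+o(j)}$, which is better than Lemma 7 for large fixed $j$. Lemma 7 uses that expansion but needs a bound for all $j\le n$. Its combination of branching and treewidth is in the spirit of Fomin et al. [9]. Raising the precision until a decision is certified, as in Section 4, is also familiar from Beier and Vöcking [4].

## 6. DISCUSSION

We have not optimized the powers of $n$, and we report no experiments. The bound of Theorem 2 is below the $O(n\epsilon^{-2})$ cost of sampling only when $\epsilon$ is smaller than a certain fixed inverse power of $n$. Sampling remains the practical choice at moderate precision.

The assumption FPT ≠ #W[1] in Theorem 1 is stronger than the assumption that #P-hard problems are intractable. One should not expect #P-hardness at every superpolynomial precision. For example, Theorem 2 reaches error $n^{-\log n}$ in quasi-polynomial time.

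We do not know the best exponent in Theorem 2. Any improvement of the constant $2/9$ in Lemma 7 carries over directly. We also do not know whether more than $O(\log^2n)$ bits can be computed in polynomial time on a line.

## 7. CONCLUSION

The significance of attraction or avoidance can be computed within additive error $\epsilon$ in deterministic time $n^{O(1)}\epsilon^{-0.45}$. Assuming FPT ≠ #W[1], polynomial time yields exactly a logarithmic order of bits in the plane, while it yields more on a line. The sublinear dependence on $1/\epsilon$ gives exact threshold queries in expected polynomial time whenever the significance values do not concentrate near the threshold.

## 8. REFERENCES

[1] S. Aaronson and T. Hance. Generalizing and derandomizing Gurvits's approximation algorithm for the permanent. arXiv:1212.0025.

[2] A. Barvinok. Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.*, 21, 1996.

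[3] A. Barvinok. Computing the permanent of (some) complex matrices. arXiv:1405.1303.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. In *STOC'04*.

[5] A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Counting paths and packings in halves. In *ESA'09*.

[6] R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In *STOC'17*.

[7] R. Curticapean and D. Marx. Complexity of counting subgraphs: only the boundedness of the vertex-cover number counts. In *FOCS'14*.

[8] J. Flum and M. Grohe. The parameterized complexity of counting problems. *SIAM J. Comput.*, 33, 2004.

[9] F. V. Fomin, S. Gaspers, S. Saurabh, and A. A. Stepanov. On two techniques of combining branching and treewidth. *Algorithmica*, 54, 2009.

[10] F. V. Fomin and K. Høie. Pathwidth of cubic graphs and exact algorithms. *Inf. Process. Lett.*, 97, 2006.

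[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

[13] Z. Ji, Z. Jin, and P. Lu. Approximating permanent of random matrices with vanishing mean: made better and simpler. arXiv:1911.11962.

[14] Z. Li, B. Ding, F. Wu, T. K. H. Lei, R. Kays, and M. C. Crofoot. Attraction and avoidance detection from movements. *PVLDB*, 7(3), 2013.

[15] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

[16] C. Liu and B. Meng. Hidden circuits and exact counting in ordered graphs. arXiv:2609.18132.

[17] V. V. Lozin and G. Rudolf. Minimal universal bipartite graphs. *Ars Combin.*, 84, 2007.

[18] B. Roos. On the accuracy in a combinatorial central limit theorem: the characteristic function method. *Theory Probab. Appl.*, 67, 2022.

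[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[20] H. J. Ryser. *Combinatorial Mathematics*. Mathematical Association of America, 1963.

[21] Z. Yi. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079.
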